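# Forward-Backward Splitting Without Loss of Linear Rate: A Transfer Principle for Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** To solve a monotone inclusion $0\in Mx+Cx$, one usually takes an algorithm for the equation $Cx=0$, inserts the resolvent of $M$, and starts the analysis again. We prove a general transfer principle for linear rates. Let $C$ range over a class of strongly monotone Lipschitz operators that contains a multiple of the identity and is stable under translations, rescaling, direct sums and compression to subspaces. Take any stationary first-order algorithm whose worst-case linear rate on the equations is $\rho_0<1$. For every $\rho\in(\rho_0,1)$, it has a stationary forward-backward version that converges at rate $\rho$ for every maximally monotone $M$. This version adds one resolvent call per iteration and reproduces the original iterates when $M=0$. With piecewise constant coefficients and growing memory, the rate $\rho_0$ itself is attained. No Lyapunov function or other certificate is assumed. In this sense, we prove and extend a conjecture of Lessard, Recht and Packard. If the class is also defined by quadratic inequalities, we deduce that the best linear rate of deterministic algorithms, per round of parallel calls to $C$, is the same for inclusions as for equations. We also give an explicit algorithm with the optimal rate for a smooth strongly convex function plus any maximally monotone operator.

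## 1 Introduction

Many large-scale problems in optimization take the form
$$0\in Mx+Cx, \tag{1.1}$$
where $M$ is a maximally monotone operator on a real Hilbert space, accessed through its resolvent $J_{\gamma M}=(\mathrm{Id}+\gamma M)^{-1}$, and $C$ is single-valued and evaluated directly. Minimizing $f+h$ corresponds to $M=\partial f$ and $C=\nabla h$. Operators $M$ that are not subdifferentials matter as well: Condat, Kitahara, Contreras and Hirabayashi [4] obtain several primal-dual algorithms by applying forward-backward splitting to such operators in suitable metrics.

A central observation of [4] is that additional knowledge about $C$ can be exploited whatever $M$ is. Suppose that $h$ is quadratic and $\beta$-smooth, and that the stepsize is $1/\beta$. Then every relaxation parameter in $(0,2)$ is allowed, whereas the general theory stops at $3/2$. The range $(0,2)$ is exactly the one available when $M=0$. This suggests a general question. *If an algorithm exploits some knowledge about $C$ to solve $Cx=0$ quickly, can the same speed be reached on (1.1), for every $M$?*

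Such extensions have mostly been found one at a time. Examples are FISTA [2], the forward-reflected-backward algorithm [14], and OptISTA [9]. Bok and Altschuler [3] gave a framework that carries several optimized gradient methods over to composite minimization. For smooth strongly convex $h$, the triple momentum method [22] has the optimal linear rate. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [21] extended it to $M=\partial f$ in 2026.

Lessard, Recht and Packard [11] conjectured that every convergent algorithm in their framework of linear time-invariant gradient methods has a proximal variant with the same rate. The closest earlier work is the partial answer of Li, Lestas and Nagahara [12]. They treat projections onto convex sets. They assume a sign condition on the algorithm, and that its rate is certified by a quadratic Lyapunov function built from a pointwise quadratic constraint.

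We answer the question for linear rates, assuming only that the original algorithm converges at the stated rate. The operator $M$ is arbitrary. The operator $C$ ranges over any *admissible* class of strongly monotone Lipschitz operators, in the sense of Definition 2.1. This covers gradients, cocoercive operators, affine operators and saddle-point operators. There are two main results.

- Every stationary algorithm has a stationary forward-backward version, with an arbitrarily small loss in the rate (Theorem 3.1). There is no loss if the coefficients and the memory length may change from time to time (Corollary 3.2). This is the sense in which we prove the conjecture.
- For admissible classes defined by quadratic inequalities, adding $M$ does not change the optimal linear rate per round of parallel oracle calls (Theorem 7.2). The optimum is taken over all deterministic algorithms, including adaptive and nonstationary ones.

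These results do not require knowing the optimal rate of the class. They give no bound on the memory length or on the constant in front of the rate. The second one counts rounds, not individual calls.

The proof uses tools from robust control: integral quadratic constraints [15, 11] and their $J$-spectral factorization [18, 8]. We obtain the constraint by a duality argument on Gram matrices, as in performance estimation [7, 19]. A related converse result for slope-restricted nonlinearities is due to Kharitenko and Scherer [10]. Our proof adds two steps. First, stability under compression lets us impose an additional sign condition on the constraint. Second, this sign condition makes room for a resolvent.

Section 2 defines the setting. Section 3 states the transfer principle, and Section 4 proves it. Section 5 gives a primal-dual version, and Section 6 works out an explicit optimal algorithm. Section 7 deals with arbitrary deterministic algorithms.

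## 2 Classes of Operators and Stationary Algorithms

All Hilbert spaces are real, and we refer to [1] for monotone operators. Real matrices act on tuples of vectors of $\mathcal X$ by linear combinations, and $C$ acts on tuples componentwise. A quadratic form on $\mathbb R^k$ acts on $\mathcal X^k$ by replacing products with inner products, so its value is a linear function of the Gram matrix. The vector of ones is denoted by $\mathbf 1$.

### 2.1 Admissible classes

**Definition 2.1.** Let $0<\mu\le\beta$. Let $\mathcal C$ be a class of $\mu$-strongly monotone and $\beta$-Lipschitz operators, each defined on its own Hilbert space. We call $\mathcal C$ **admissible** if:

1. there is $\sigma>0$ such that $\sigma\mathrm{Id}\in\mathcal C$ on every space;
2. if $C\in\mathcal C$ acts on $\mathcal X$, then $\theta^{-1}C(\theta\,\cdot+b)+c\in\mathcal C$ for all $\theta>0$ and $b,c\in\mathcal X$;
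3. every finite or countable direct sum of members vanishing at $0$ is a member;
4. if $C\in\mathcal C$ acts on $\mathcal X$ and $\iota:\mathcal Y\to\mathcal X$ is a linear isometry, not necessarily onto, then the **compression** $\iota^*C\iota$ is a member.

Property 4 is natural here. When $M$ is the normal cone of a closed subspace, (1.1) is the equation for the compression of $C$ to that subspace.

The following classes are admissible:

- (a) all $\mu$-strongly monotone and $\beta$-Lipschitz operators;
- (b) those that are also $(1/\beta)$-cocoercive;
- (c) the gradients of $\mu$-strongly convex and $\beta$-smooth functions;
- (d) the affine members of (a), (b) or (c);
- (e) the sums of a member of (c) and a skew-adjoint linear operator of norm at most a fixed number, with the Lipschitz constant adjusted.

For $C\in\mathcal C$ and $M$ maximally monotone, (1.1) has a unique solution, denoted by $x^\star$.

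### 2.2 Stationary algorithms

Let $A\in\mathbb R^{r\times r}$, $B\in\mathbb R^{r\times p}$, $D\in\mathbb R^{p\times r}$ and $e\in\mathbb R^r$ satisfy $Ae=e$ and $De=\mathbf 1$. Let $s^{(0)}\in\mathcal X^r$.

**Stationary iteration for $Cx=0$**: for $i=0,1,\ldots,$
$$\left\lfloor\begin{array}{l}y^{(i)}=Ds^{(i)}\\ s^{(i+1)}=As^{(i)}+B\,Cy^{(i)}.\end{array}\right. \tag{2.1}$$

The conditions on $e$ make $ex^\star$ a fixed point. Each iteration evaluates $C$ at $p$ points simultaneously. The case $p=1$ is the dimension-free model of [11]. It includes gradient descent and, with constant parameters, the heavy-ball, Nesterov, triple momentum and optimistic gradient methods.

The **rate** of (2.1) on $\mathcal C$ is
$$\rho_0=\sup_{C\in\mathcal C}\ \sup_{s^{(0)}}\ \limsup_{i\to\infty}\|s^{(i)}-ex^\star\|^{1/i}.$$
Infinite-dimensional spaces are included in this supremum. A bound $\|s^{(i)}-ex^\star\|\le K\rho^i\|s^{(0)}-ex^\star\|$ that holds uniformly in all finite dimensions implies $\rho_0\le\rho$, by compression to the span of $x^\star$ and the vectors generated up to iteration $i$.

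## 3 The Forward-Backward Version of a Stationary Algorithm

We keep the matrices $A$, $B$, $D$, and modify the points where $C$ is evaluated and the values returned to the algorithm. Let $\gamma>0$ and $\ell\ge1$, and let $U_j\in\mathbb R^{p}$, $V_j\in\mathbb R^{1\times p}$, $W_j\in\mathbb R$ be coefficients. Let $s^{(0)}\in\mathcal X^r$, and let $u^{(-j)}\in\mathcal X^p$ and $a^{(-j)}\in\mathcal X$ for $j=1,\ldots,\ell$.

**Forward-backward version of (2.1) for (1.1)**: for $i=0,1,\ldots,$
$$\left\lfloor\begin{array}{l}
d^{(i)}=\sum_{j=1}^\ell U_j\,a^{(i-j)}\\
y^{(i)}=Ds^{(i)}-d^{(i)}\\
s^{(i+1)}=As^{(i)}+B\big(Cy^{(i)}+\sigma d^{(i)}\big)\\
u^{(i)}=Cy^{(i)}-\sigma y^{(i)}\\
z^{(i)}=-\sum_{j=0}^\ell V_j\,u^{(i-j)}-\sum_{j=1}^\ell W_j\,a^{(i-j)}\\
x^{(i)}=J_{\gamma M}z^{(i)},\qquad a^{(i)}=(z^{(i)}-x^{(i)})/\gamma.
\end{array}\right. \tag{3.1}$$

An iteration makes $p$ evaluations of $C$ and one call to the resolvent, and $a^{(i)}\in Mx^{(i)}$. If $M=0$ and the $a^{(-j)}$ are zero, then all $a^{(i)}$ and $d^{(i)}$ vanish. In that case, $s^{(i)}$ and $y^{(i)}$ are exactly the iterates of (2.1).

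We set
$$a^\star=-Cx^\star,\qquad u^\star=-\mathbf 1(a^\star+\sigma x^\star),\qquad s^\star=e\,(x^\star+a^\star/\sigma),$$
and we measure the initial error by
$$R_0=\|s^{(0)}-s^\star\|+\sum_{j=1}^\ell\big(\|u^{(-j)}-u^\star\|+\|a^{(-j)}-a^\star\|\big).$$
The point $x^\star+a^\star/\sigma$ is the unknown in Robinson's normal map [17]. Placing a correction around an unchanged algorithm is reminiscent of anti-windup design in control [20].

**Theorem 3.1** (forward-backward algorithm (3.1)). *Let $\mathcal C$ be admissible, suppose that (2.1) has rate $\rho_0<1$ on $\mathcal C$, and let $\rho\in(\rho_0,1)$. There exist $\gamma$, $\ell$, $(U_j)$, $(V_j)$, $(W_j)$ and $K\geq 1$, depending only on $\mathcal C$, on the algorithm (2.1) and on $\rho$, with the following property. For every $C\in\mathcal C$, every maximally monotone $M$ on the same space, all initial values and every $i\ge0$,*
$$\|x^{(i)}-x^\star\|+\|a^{(i)}-a^\star\|+\|u^{(i)}-u^\star\|+\|s^{(i)}-s^\star\|\le K\rho^iR_0. \tag{3.2}$$

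The proof is given in Section 4. The limits in (3.2) do not depend on the coefficients, which allows us to remove the loss in the rate.

**Corollary 3.2** (algorithm (3.1), piecewise constant coefficients). *Let $\mathcal C$ be admissible and let (2.1) have rate $\rho_0<1$. There is a schedule of piecewise constant parameters $\gamma,\ell,(U_j),(V_j),(W_j)$, independent of $C$ and $M$, for which the left-hand side of (3.2) is at most $(\rho_0+o(1))^iR_0$, uniformly in $C\in\mathcal C$ and $M$.*

*Proof.* Choose $\rho_k\in(\rho_0,1)$ decreasing to $\rho_0$, and let $\ell_k$ and $K_k$ be given by Theorem 3.1. In stage $k\geq 1$, run $n_k\ge\ell_{k+1}$ iterations with the coefficients for $\rho_k$. Use the last iterates of each stage as the initial values of the next.

Set $K_k'=(\ell_{k+1}+1)K_k\rho_k^{-\ell_{k+1}}$. By (3.2), stage $k$ multiplies the initial error by at most $K'_k\rho_k^{n_k}$. Hence, at an iteration $i$ of stage $k+1$, the error is at most $K_1'\cdots K'_{k+1}R_0$ times the product of the $i$ rates used so far. The geometric mean of these rates tends to $\rho_0$. Take $n_k\ge k\log(K_1'\cdots K_{k+1}')$. Since $i\ge n_k$, the $i$th root of $K_1'\cdots K'_{k+1}$ is at most $\exp(1/k)$. ∎

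**Remark 3.3.** Theorem 3.1 is false without stability under compression. Let $\mu<\beta$, and consider the operators $Q\,\cdot+c$ with $Q$ self-adjoint and with spectrum in $\{\mu,\beta\}$. This class has properties 1–3. The stationary algorithm
$$(s_1,s_2)\mapsto(s_2-Cs_2/\mu,\ s_1-Cs_1/\beta)$$
solves every equation in two iterations, so $\rho_0=0$.

Now work in $\ell^2(\mathbb N)$. Let $M$ be the normal cone of the subspace $\{x:x_{2j-1}=x_{2j}\text{ for all }j\ge1\}$, and let $C$ be the gradient of
$$\tfrac\mu2\|x\|^2+\tfrac{\beta-\mu}4\textstyle\sum_{j\ge0}(x_{2j}-x_{2j+1})^2-x_0.$$
The numbers $\alpha_j=x^\star_{2j}$ satisfy $4\mu\alpha_j=(\beta-\mu)(\alpha_{j-1}-2\alpha_j+\alpha_{j+1})$ for $j\geq1$. So $\alpha_j=\alpha_0\theta^j$ with $\alpha_0\ne0$ and $\theta\in(0,1)$. From zero initial values, the iterate $x^{(i)}$ of (3.1) is supported in $\{0,\ldots,2i\}$. Its rate is therefore at least $\theta$, whatever the coefficients.

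## 4 Construction of the Coefficients

Throughout this section, we make the assumptions of Theorem 3.1. Let $\mathcal C_0$ consist of the members of $\mathcal C$ that vanish at $0$, and set $F=A+\sigma BD$. With $u^{(i)}=(C-\sigma\mathrm{Id})y^{(i)}$, the iteration (2.1) reads
$$y^{(i)}=Ds^{(i)},\qquad s^{(i+1)}=Fs^{(i)}+Bu^{(i)}. \tag{4.1}$$
Taking $C=\sigma\mathrm{Id}$ shows that the spectral radius of $F$ is at most $\rho_0$.

### 4.1 From convergence to a quadratic inequality

A **sample** of length $n$ is a family $(y,u)=(y^{(i)},u^{(i)})_{0\le i<n}$, where the $y^{(i)}\in\mathcal X^p$ are arbitrary and $u^{(i)}=(C-\sigma\mathrm{Id})y^{(i)}$ for some $C\in\mathcal C_0$.

**Lemma 4.1.** *There exist $n\ge1$, $\theta\ge0$ and a quadratic form $q$ on $\mathbb R^{2np}$ such that:*

*(a) $q\ge0$ on every sample of length $n$;*

*(b) $y\mapsto q(y,0)$ is positive definite and $u\mapsto q(0,u)$ is negative definite;*

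*(c) with $y$ and $s^{(n)}$ computed from $(s^{(0)},u)$ by (4.1), the form*
$$(s^{(0)},u)\mapsto q(y,u)+\theta\big(\|s^{(n)}\|^2-\rho^{2n}\|s^{(0)}\|^2\big)$$
*is negative definite.*

*Proof.* Fix $\rho_1\in(\rho_0,\rho)$. We first claim that there is $K_0$ such that
$$\|s^{(i)}\|\le K_0\rho_1^i\|s^{(0)}\| \tag{4.2}$$
for every trajectory of (2.1) with $C\in\mathcal C_0$. Otherwise, after rescaling, there is for each $j\geq 1$ a trajectory with $\|s^{(0)}\|=2^{-j}$ and $\sup_i\rho_1^{-i}\|s^{(i)}\|\ge j$. The direct sum of these trajectories is a trajectory for which $\rho_1^{-i}\|s^{(i)}\|$ is unbounded. This contradicts $\rho_0<\rho_1$.

Choose $n$ with $K_0\rho_1^n<\rho^n$. By rescaling and direct sums, the Gram matrices of samples of length $n$ form a convex cone $\mathcal G$. Condition (a) says that $q$ lies in the dual cone $\mathcal G^*$. To $q\in\mathcal G^*$ and $\theta\ge0$, associate the pair consisting of $q(0,\cdot)$ and the form in (c). These pairs form a convex cone. We show that it contains a pair of negative definite forms.

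Suppose that it does not. By separation, there are positive semidefinite matrices $Y_1,Y_2$, not both zero, whose pairing with every element of the cone is nonnegative. Write $Y_1$ as the Gram matrix of a family $u'$ in a Euclidean space $\mathcal E_1$. Write $Y_2$ as the Gram matrix of a family $(s^{(0)},u)$ in a Euclidean space $\mathcal E_2$, and define $y^{(i)}$ and $s^{(i)}$ in $\mathcal E_2$ by (4.1). Taking $q=0$ and $\theta=1$ gives
$$\|s^{(n)}\|\ge\rho^n\|s^{(0)}\|. \tag{4.3}$$
Taking $\theta=0$ shows that the Gram matrix $Y$ of the family $(y,u+u')$ in the orthogonal sum $\mathcal E=\mathcal E_1\oplus\mathcal E_2$ lies in $\mathcal G^{**}=\overline{\mathcal G}$.

So there are operators $C_k\in\mathcal C_0$ on spaces $\mathcal X_k$, with samples whose Gram matrices $Y^k$ tend to $Y$. Enlarging $\mathcal E_1$, and adding a direct summand $\sigma\mathrm{Id}$ to $C_k$, we may assume that $\dim\mathcal X_k\ge\dim\mathcal E\ge2np$. By polar decomposition, the family $(y,u+u')$ consists of the columns of $OY^{1/2}$, and the $k$th sample consists of the columns of $O_k(Y^k)^{1/2}$, where $O$ and $O_k$ are isometries defined on $\mathbb R^{2np}$. Choose isometries $\iota_k:\mathcal E\to\mathcal X_k$ with $\iota_kO=O_k$.

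The matrix square root is continuous, so the distance between the $k$th sample and $\iota_k(y,u+u')$ tends to zero. The $C_k$ are uniformly Lipschitz. Hence $C_k'=\iota_k^*C_k\iota_k\in\mathcal C_0$ satisfies
$$(C_k'-\sigma\mathrm{Id})y^{(i)}\to u^{(i)}+u'^{(i)},\qquad 0\le i<n. \tag{4.4}$$
Let $C_k''\in\mathcal C_0$ be the compression of $C_k'$ to $\mathcal E_2$. Since the $y^{(i)}$ lie in $\mathcal E_2^p$, we have $(C_k''-\sigma\mathrm{Id})y^{(i)}\to u^{(i)}$. Run (2.1) with $C_k''$ from $s^{(0)}$. By induction and the uniform Lipschitz bound, its $i$th state tends to $s^{(i)}$ for each $i\le n$. Thus (4.2) gives $\|s^{(n)}\|\le K_0\rho_1^n\|s^{(0)}\|$, and (4.3) forces $s^{(0)}=0$.

Whenever $s^{(i)}=0$ with $i<n$, we have $y^{(i)}=0$. Then (4.4) gives $u^{(i)}=u'^{(i)}=0$, and so $s^{(i+1)}=0$. By induction, $Y_1=Y_2=0$, a contradiction.

We have found $q\in\mathcal G^*$ and $\theta\geq 0$ with both negativity properties. The samples of $\sigma\mathrm{Id}$ show that $q(y,0)\ge0$. Adding a small positive multiple of $\|y\|^2$ to $q$ completes the proof. ∎

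The negativity of $q(0,\cdot)$ is the sign condition announced in the introduction.

### 4.2 A metric with memory

Let $\mathbb D=\{t\in\mathbb C:|t|\le1/\rho\}$, with boundary $\mathbb T$. Note that $1\in\mathbb D$. Let $\mathcal R$ be the set of real rational matrix functions without poles in $\mathbb D$, and set $|H|=\max_{\mathbb D}\|H(t)\|=\max_{\mathbb T}\|H(t)\|$. An element $H=\sum_{j\geq 0}H_jt^j$ of $\mathcal R$ acts on sequences by $(Hw)^{(i)}=\sum_{j=0}^iH_jw^{(i-j)}$. For $m\in\mathbb N\cup\{\infty\}$, we set
$$\langle w,w'\rangle_m=\sum_{i=0}^m\rho^{-2i}\langle w^{(i)},w'^{(i)}\rangle,\qquad\|w\|_m^2=\langle w,w\rangle_m.$$
Parseval's identity and causality give $\|Hw\|_m\le|H|\,\|w\|_m$.

The transfer function of (4.1) is $G(t)=tD(\mathrm{Id}-tF)^{-1}B\in\mathcal R$. Since $(\mathrm{Id}-F)e=-\sigma B\mathbf 1$, we have
$$G(0)=0,\qquad G(1)\mathbf 1=-\mathbf 1/\sigma. \tag{4.5}$$
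We introduce the $2p\times p$ matrices
$$Z_+=\begin{pmatrix}\mathrm{Id}\\0\end{pmatrix},\qquad Z_0=\begin{pmatrix}0\\\mathrm{Id}\end{pmatrix},\qquad Z_1=\begin{pmatrix}G\\\mathrm{Id}\end{pmatrix}.$$
The next lemma turns $q$ into a nonexpansiveness property. Its factorization and truncation arguments are known for multipliers with the sign pattern of Lemma 4.1(b) [18, 8]. We include a proof.

**Lemma 4.2.** *There is a $2p\times2p$ matrix $\Psi\in\mathcal R$, with $\Psi^{-1}\in\mathcal R$ and $\Psi(0)$ block lower triangular, that has the following properties.*

*(a) Write $\Psi Z_k=\begin{pmatrix}\Xi_k\\\Omega_k\end{pmatrix}$ for $k\in\{+,0,1\}$. Then $\Xi_+$, $\Omega_0$ and $\Omega_1$ have inverses in $\mathcal R$, and*
$$|\Omega_+\Xi_+^{-1}|<1,\qquad|\Xi_0\Omega_0^{-1}|<1,\qquad|\Xi_1\Omega_1^{-1}|<1.$$

*(b) Let $C\in\mathcal C_0$, let $y$ be any sequence in $\mathcal X^p$, and set $u^{(i)}=(C-\sigma\mathrm{Id})y^{(i)}$ and $(\xi,\omega)=\Psi(y,u)$. Then $\|\omega\|_m\le\|\xi\|_m$ for every $m\in\mathbb N$.*

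*Proof.* Let $q_{jk}$ be the $2p\times2p$ block of $q$ that couples the times $j$ and $k$. For $t\in\mathbb T$, define the Hermitian matrix
$$\Pi(t)=\sum_{0\le j,k<n}\bar t^{\,-j}\,q_{jk}\,t^{-k}.$$
Its quadratic form is the value of the complexification of $q$ on the geometric sequence $(t^{-i}y,t^{-i}u)_i$. If $u^{(i)}=t^{-i}u$ and $s^{(0)}=t(\mathrm{Id}-tF)^{-1}Bu$, then (4.1) gives $s^{(i)}=t^{-i}s^{(0)}$. Hence $y^{(i)}=t^{-i}G(t)u$ and $\|s^{(n)}\|=\rho^n\|s^{(0)}\|$. Lemma 4.1(b) and (c) therefore give
$$Z_+^*\Pi Z_+\succ0,\qquad Z_0^*\Pi Z_0\prec0,\qquad Z_1^*\Pi Z_1\prec0\qquad\text{on }\mathbb T. \tag{4.6}$$

*Factorization.* In the variable $\rho t$, the function $\Pi$ is a trigonometric polynomial with real coefficients. Let $T$ be its Toeplitz operator on the Hardy space $H^2$ of $\mathbb D$, with coefficients in $\mathbb R^{2p}$. That is, $Tw$ is the part of $\Pi w$ with nonnegative frequencies. Set $\Sigma=\mathrm{diag}(\mathrm{Id},-\mathrm{Id})$. In $\langle Tw,\Sigma w\rangle$, the off-diagonal blocks cancel. So $\Sigma T$ is coercive by the first two inequalities of (4.6), and $T$ is invertible.

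Let $\Phi$ solve $T\Phi=\mathrm{Id}$, column by column. The function $\Pi\Phi$ has no positive frequencies and finitely many negative ones. Thus $\Pi\Phi=\Theta^*$ on $\mathbb T$, for a real matrix polynomial $\Theta$ with $\Theta(0)=\mathrm{Id}$. The function $\Theta\Phi$ lies in $H^2$ and equals the Hermitian matrix $\Phi^*\Pi\Phi$ on $\mathbb T$. It is therefore a constant real symmetric matrix $\Gamma$.

If $\Gamma w=0$, then $\Phi w$ vanishes near $0$, hence everywhere, and $w=T\Phi w=0$. So $\Gamma$ is invertible. The rational function $\Theta^{-1}=\Phi\Gamma^{-1}$ lies in $H^2$, hence in $\mathcal R$, and $\Pi=\Theta^*\Gamma^{-1}\Theta$ on $\mathbb T$. By (4.6), $\Gamma^{-1}$ has signature $(p,p)$. Write $\Gamma^{-1}=\Lambda^\top\Sigma\Lambda$ and set $\Psi=\Lambda\Theta$. Then $\Pi=\Psi^*\Sigma\Psi$ on $\mathbb T$.

*Proof of (a).* On $\mathbb T$, the invertibility statements and the three norm bounds follow from (4.6). For $k\in\{0,1\}$ and $\tau\in[0,1]$, the matrix
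$$\begin{pmatrix}\Xi_+&\tau\Xi_k\\\tau\Omega_+&\Omega_k\end{pmatrix}=\begin{pmatrix}\mathrm{Id}&\tau\Xi_k\Omega_k^{-1}\\\tau\Omega_+\Xi_+^{-1}&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\Xi_+&0\\0&\Omega_k\end{pmatrix}$$
is then invertible on $\mathbb T$. For $\tau=1$, its determinant is $\det\Psi$, which has no zero in $\mathbb D$. By the argument principle, the same holds for $\tau=0$. So $\Xi_+^{-1},\Omega_k^{-1}\in\mathcal R$, and the maximum principle extends the bounds to $\mathbb D$.

This argument applies to every choice of $\Lambda$. At $t=0$, it shows that the lower right block of $\Gamma^{-1}$ is negative definite. By completing the square, we can thus choose $\Lambda=\Psi(0)$ block lower triangular.

*Proof of (b).* Suppose first that $\|y\|_\infty<\infty$, so that $\|u\|_\infty<\infty$. Extend both sequences by zero to negative times. By Parseval's identity and Lemma 4.1(a),
$$\|\xi\|_\infty^2-\|\omega\|_\infty^2=\sum_{i\in\mathbb Z}\rho^{-2i}q\big((y^{(i+j)},u^{(i+j)})_{0\le j<n}\big)\ge0. \tag{4.7}$$
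For a general $y$, set $(\xi,\omega)$ to zero after time $m$, and let $(\hat y,\hat u)$ be the image of the result under $\Psi^{-1}$. This pair has finite norm and agrees with $(y,u)$ up to time $m$. Thus $w=(C-\sigma\mathrm{Id})\hat y-\hat u$ has finite norm and vanishes up to time $m$. Apply (4.7) to $(\hat y,\hat u+w)$. The sequences $\Psi(\hat y,\hat u)$ and $\Psi(0,w)$ have disjoint supports, so
$$0\le\|\xi\|_m^2-\|\omega\|_m^2+\|\Xi_0w\|_\infty^2-\|\Omega_0w\|_\infty^2\le\|\xi\|_m^2-\|\omega\|_m^2.\qquad∎$$

### 4.3 Inserting the resolvent

Given $\lambda>0$, sequences $y,u$ in $\mathcal X^p$, and sequences $x,a$ in $\mathcal X$, we set
$$\mathcal B_m(y,u,x,a)=\|\xi\|_m^2-\|\omega\|_m^2+2\lambda\langle x,a\rangle_m,\qquad\text{where }(\xi,\omega)=\Psi(y,u).$$
Lemma 4.2(b) and the monotonicity of $M$ will make this quantity nonnegative on the errors of the algorithm. We now design linear relations that make it negative definite.

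**Lemma 4.3.** *There exist $\lambda,\delta>0$ and $U,V,W\in\mathcal R$, of sizes $p\times1$, $1\times p$ and $1\times1$, such that*
$$U(0)=0,\qquad W(0)>0,\qquad U(1)=\mathbf 1/\sigma,\qquad V(1)\mathbf 1=W(1)=1/\sigma, \tag{4.8}$$
*and, for all sequences $u$, $a$ and all $m\in\mathbb N$,*
$$\mathcal B_m(Gu-Ua,\ u,\ -Vu-Wa,\ a)\le-\delta\big(\|u\|_m^2+\|a\|_m^2\big). \tag{4.9}$$

*Proof.* Since $\Psi(0)$ is block lower triangular and $G(0)=0$, we have $\Xi_0(0)=\Xi_1(0)=0$. So $\Xi_k\Omega_k^{-1}=\rho t\,S_k$ for $k\in\{0,1\}$, with $S_k\in\mathcal R$ and $|S_k|<1$. Define four vectors of $\mathbb R^p$ by
$$b=-\sigma\Omega_1(1)\mathbf 1,\qquad c=-\Omega_0(1)\mathbf 1,\qquad b'=S_1(1)b,\qquad c'=S_0(1)c.$$
The vectors $b$ and $c$ are nonzero, so $\|b'\|<\|b\|$ and $\|c'\|<\|c\|$. For all real numbers $\bar x,\bar a$, (4.5) gives
$$\Psi(1)\begin{pmatrix}\bar x\mathbf 1\\-(\bar a+\sigma\bar x)\mathbf 1\end{pmatrix}=-\Psi(1)\big(\sigma\bar xZ_1(1)+\bar aZ_0\big)\mathbf 1=\begin{pmatrix}\rho(b'\bar x+c'\bar a)\\b\bar x+c\bar a\end{pmatrix}. \tag{4.10}$$
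For $(\bar x,\bar a)=(1,-\sigma)$, the left-hand side is $\Psi(1)Z_+\mathbf 1$. Lemma 4.2(a) then yields $\|b-\sigma c\|\le\|b'-\sigma c'\|$. Expanding the squares, we obtain
$$\lambda:=c^\top b-c'^\top b'\ge\frac{\|b\|^2-\|b'\|^2+\sigma^2(\|c\|^2-\|c'\|^2)}{2\sigma}>0.$$

Now define, in $\mathcal R$,
$$\begin{pmatrix}h_1\\h_2\end{pmatrix}=\Psi^{-1}\begin{pmatrix}\rho t\,c'\\c\end{pmatrix},\qquad U=Gh_2-h_1,\qquad V=-\tfrac1\lambda(c^\top-c'^\top S_1)\Omega_1,\qquad W=-Vh_2.$$
Given $u$ and $a$, set $y=Gu-Ua$, $x=-Vu-Wa$ and $\pi=\Omega_1(u-h_2a)$. Then $(y,u)=Z_1\Omega_1^{-1}\pi+(h_1,h_2)a$, so that
$$\xi=\rho t\,(S_1\pi+c'a),\qquad\omega=\pi+ca,\qquad\lambda x=c^\top\pi-c'^\top S_1\pi. \tag{4.11}$$
The filter $\rho t$ has norm one. Using this bound and expanding the squares, all cross terms cancel:
$$\begin{aligned}\mathcal B_m(y,u,x,a)&\le\|S_1\pi+c'a\|_m^2-\|\pi+ca\|_m^2+2\langle c^\top\pi-c'^\top S_1\pi,\ a\rangle_m\\&\le-(1-|S_1|^2)\|\pi\|_m^2-(\|c\|^2-\|c'\|^2)\|a\|_m^2.\end{aligned}$$
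Since $u=\Omega_1^{-1}\pi+h_2a$, this proves (4.9) for some $\delta>0$.

It remains to check (4.8). The relations (4.11) are identities between rational functions, so we can evaluate them at $t=1$. Take $\pi=b\bar x$ and $a=\bar a$. Then $x=\bar x$, and comparison with (4.10) gives $y=\bar x\mathbf 1$ and $u=-(\bar a+\sigma\bar x)\mathbf 1$. Substituting these values in $y=G(1)u-U(1)a$ and $x=-V(1)u-W(1)a$ gives the three conditions at $t=1$.

Next, $\Psi(0)^{-1}$ is block lower triangular, so $h_1(0)=0$ and $U(0)=0$. Finally, apply (4.9) with $m=0$, $u=0$ and $a^{(0)}=1$. Here $y^{(0)}=0$, so $\xi^{(0)}=\omega^{(0)}=0$, and we obtain $-2\lambda W(0)\le-\delta$. ∎

As an example, take class (c), $\sigma=(\beta+\mu)/2$ with $\mu<\beta$, and gradient descent with stepsize $1/\sigma$. One can use $\Psi=\mathrm{diag}\big((\beta-\mu)/2,\,1\big)$. The formulas give $U=t/\sigma$ and $V=W=1/\sigma$, and (3.1) becomes the classical forward-backward algorithm.

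### 4.4 Proof of Theorem 3.1

Fix $\epsilon>0$, to be chosen below. The Taylor series of $U,V,W$ converge uniformly on $\mathbb D$. Truncate them, and add small multiples of $t$ to restore their values at $t=1$. We obtain polynomials $\tilde U,\tilde V,\tilde W$ of degree at most some $\ell\geq 1$ that satisfy (4.8) and
$$|\tilde U-U|+|\tilde V-V|+|\tilde W-W|\le\epsilon.$$
We use their coefficients in (3.1), with $\gamma=\tilde W(0)>0$.

By (4.8), the values $s^\star$, $y^\star=\mathbf 1x^\star$, $u^\star$, $x^\star$, $a^\star$ form a fixed point of (3.1), with $d^\star=\mathbf 1a^\star/\sigma$ and $z^\star=x^\star+\gamma a^\star$. For the rest of the proof, $s,y,u,x,a$ denote the differences from these values. They satisfy $s^{(i+1)}=Fs^{(i)}+Bu^{(i)}$, and so
$$y=Gu-\tilde Ua+y_{\rm in},\qquad x=-\tilde Vu-\tilde Wa+x_{\rm in}. \tag{4.12}$$
The terms $y_{\rm in}$ and $x_{\rm in}$ are the contributions of the initial values. Since the spectral radius of $F$ is less than $\rho$, we have $\|y_{\rm in}\|_\infty+\|x_{\rm in}\|_\infty\le K_1R_0$, where $K_1$ does not depend on $C$ or $M$.

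Lemma 4.2(b) applies to $C(x^\star+\cdot)-Cx^\star\in\mathcal C_0$. The monotonicity of $M$ gives $\langle x,a\rangle_m\ge0$. Therefore
$$\mathcal B_m(y,u,x,a)\ge0. \tag{4.13}$$
Set $N_m^2=\|u\|_m^2+\|a\|_m^2$. By (4.12), the arguments of $\mathcal B_m$ in (4.13) and in (4.9) differ by at most $\Delta_m=\epsilon N_m+K_1R_0$ in the norm $\|\cdot\|_m$. The quadratic forms $\mathcal B_m$ are bounded uniformly in $m$. Hence
$$0\le-\delta N_m^2+\kappa\,(N_m+\Delta_m)\Delta_m,$$
where $\kappa$ depends only on $\Psi,\lambda,G,U,V,W$, and not on $\epsilon$.

Choose $\epsilon$ so that $\kappa\epsilon(1+\epsilon)\le\delta/2$. Then $N_m\le K_2R_0$ for all $m$, with $K_2$ independent of $C$ and $M$. By (4.12) and the recursion for $s$, the norms $\|x\|_\infty$ and $\|s\|_\infty$ are also bounded by a constant times $R_0$. Since $\|w^{(i)}\|\le\rho^i\|w\|_\infty$ for every sequence $w$, (3.2) follows. ∎

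## 5 A Loris–Verhoeven Version

The operator $M$ enters the estimate only through $\langle x,a\rangle_m\ge0$. So the resolvent can be replaced by a cheaper operation with an internal state. Consider
$$0=L^*\nabla g(Lx)+Cx, \tag{5.1}$$
where $L:\mathcal X\to\mathcal U$ is bounded and linear, and $g$ is proper, convex and lower semicontinuous with a $\nu$-strongly convex conjugate $g^*$, for some $\nu>0$. Let $\eta>0$ and $v^{(-1)}\in\mathcal U$. We replace the last line of (3.1) by the step of Loris and Verhoeven [13].

**Loris–Verhoeven step for (5.1)**:
$$\left\lfloor\begin{array}{l}v^{(i)}=\mathrm{prox}_{\eta g^*}\big(v^{(i-1)}+\eta L(z^{(i)}-\gamma L^*v^{(i-1)})\big)\\ a^{(i)}=L^*v^{(i)},\qquad x^{(i)}=z^{(i)}-\gamma a^{(i)}.\end{array}\right. \tag{5.2}$$

As in [4], we use the metric $P=\frac1\eta\mathrm{Id}-\gamma LL^*$. Set $v^\star=\nabla g(Lx^\star)$ and $E^{(i)}=\langle v^{(i)}-v^\star,P(v^{(i)}-v^\star)\rangle$.

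**Theorem 5.1** (algorithm (3.1) with the step (5.2)). *In the setting of Theorem 3.1, suppose that*
$$\eta\gamma\|L\|^2\le1\qquad\text{and}\qquad1+2\nu\eta\ge\rho^{-2}. \tag{5.3}$$
*Then (3.2) holds for the problem (5.1), with $R_0$ replaced by $R_0+\sqrt{E^{(-1)}}$ and a possibly larger $K$.*

*Proof.* The step (5.2) gives $Lx^{(i)}-P(v^{(i)}-v^{(i-1)})\in\partial g^*(v^{(i)})$, while $Lx^\star\in\partial g^*(v^\star)$. We have $0\preceq P\preceq\frac1\eta\mathrm{Id}$. So the strong monotonicity of $\partial g^*$ yields
$$2\langle x^{(i)}-x^\star,a^{(i)}-a^\star\rangle\ge2\nu\|v^{(i)}-v^\star\|^2+E^{(i)}-E^{(i-1)}\ge\rho^{-2}E^{(i)}-E^{(i-1)}. \tag{5.4}$$
With the weights $\rho^{-2i}$, the right-hand side telescopes. Thus (4.13) holds with $-\lambda E^{(-1)}$ in place of $0$, and the rest of Section 4.4 applies. ∎

## 6 A Triple Momentum Algorithm for Monotone Inclusions

When $\Psi$ is known explicitly, (4.10) suggests an explicit algorithm: determine $(x^{(i)},a^{(i)})$ from the second row of $\Psi(y,u)$, and then $y^{(i+1)}$ from the first row. We do this for $C=\nabla h$, where $h$ is $\mu$-strongly convex and $\beta$-smooth with $0<\mu<\beta$, using the off-by-one inequality of [11]. Set
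$$\rho=1-\sqrt{\mu/\beta},\qquad\tau=1/\sqrt{\mu\beta},\qquad\gamma=\tau(1-\rho^2/2),$$
and let $x^{(-1)},w^{(-1)},a^{(-1)}\in\mathcal X$.

**Triple momentum iteration for (1.1)**: for $i=0,1,\ldots,$
$$\left\lfloor\begin{array}{l}
y^{(i)}=\big(2(1-\rho)x^{(i-1)}+\rho\,w^{(i-1)}\big)/(2-\rho)\\
z^{(i)}=\rho\,x^{(i-1)}+(1-\rho)y^{(i)}-\tau\nabla h(y^{(i)})-(\tau-\gamma)a^{(i-1)}\\
x^{(i)}=J_{\gamma M}z^{(i)},\qquad a^{(i)}=(z^{(i)}-x^{(i)})/\gamma\\
w^{(i)}=y^{(i)}-\big(\nabla h(y^{(i)})+a^{(i)}\big)/\beta.
\end{array}\right. \tag{6.1}$$

For $M=0$ and $a^{(-1)}=0$, this is the triple momentum method [22]. With $\gamma=\tau$ instead, it would be the Prox-TMM algorithm of [21], whose analysis uses that $M$ is a subdifferential. Our choice of $\gamma$ averages two successive values of $M$, and monotonicity alone is then sufficient.

**Theorem 6.1** (triple momentum algorithm (6.1)). *For every maximally monotone $M$, we have $\|x^{(i)}-x^\star\|=O\big((1-\sqrt{\mu/\beta})^i\big)$. The same bound holds for the problem (5.1) with $C=\nabla h$, if the third line of (6.1) is replaced by (5.2) and (5.3) is satisfied.*

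*Proof.* We subtract from each variable its value at the fixed point. Inequality (5.4) holds in both cases, with $E^{(i)}=0$ in the first. The function
$$\varphi(y)=\tfrac1\beta\big(h(x^\star+y)-h(x^\star)-\langle\nabla h(x^\star),y\rangle-\tfrac\mu2\|y\|^2\big)$$
is convex and $\alpha$-smooth, with $\alpha=1-\mu/\beta=\rho(2-\rho)$. Hence it satisfies the standard inequality [19]
$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\tfrac1{2\alpha}\|\nabla\varphi(y')-\nabla\varphi(y)\|^2.$$
With $\psi=\alpha\varphi-\frac12\|\nabla\varphi\|^2$ and $T=\alpha\mathrm{Id}-\nabla\varphi$, this reads
$$\psi(y')\ge\psi(y)+\langle\nabla\varphi(y),Ty'-Ty\rangle. \tag{6.2}$$
Taking $y=0$ shows that $\psi\ge0$. For $i\ge1$, set
$$\xi^{(i)}=Ty^{(i)}-\rho^2Ty^{(i-1)}+\nabla\varphi(y^{(i)}),\qquad\omega^{(i)}=\xi^{(i)}-2\nabla\varphi(y^{(i)}).$$
Apply (6.2) at $y=y^{(i)}$, with $y'=y^{(i-1)}$ and with $y'=0$. Adding the results with weights $\rho^2$ and $1-\rho^2$ gives
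$$\|\xi^{(i)}\|^2-\|\omega^{(i)}\|^2\ge4\psi(y^{(i)})-4\rho^2\psi(y^{(i-1)}). \tag{6.3}$$
Since $Ty^{(i)}=w^{(i)}+a^{(i)}/\beta$ and $(1-\rho)\tau=1/\beta$, the iteration gives
$$\xi^{(i)}=\rho\big(2(1-\rho)x^{(i-1)}-\tfrac\rho\beta a^{(i-1)}\big),\qquad\omega^{(i)}=2(1-\rho)z^{(i)}=2(1-\rho)x^{(i)}+\tfrac{2-\rho^2}\beta a^{(i)}.$$
Set $\lambda=2(1-\rho)(2+\rho-\rho^2)/\beta$. As $2-\rho^2>\rho$, we obtain
$$\|\omega^{(i)}\|^2-\rho^{-2}\|\xi^{(i+1)}\|^2\ge2\lambda\langle x^{(i)},a^{(i)}\rangle. \tag{6.4}$$
By (5.4), (6.3) and (6.4), the quantity $\mathcal L^{(i)}=\|\omega^{(i)}\|^2+4\psi(y^{(i)})+\lambda E^{(i-1)}$ satisfies $\mathcal L^{(i+1)}\le\rho^2\mathcal L^{(i)}$ for $i\ge1$. Finally, (5.4) gives $\|x^{(i)}\|^2\le\|z^{(i)}\|^2+\gamma E^{(i-1)}$, which is at most a constant times $\mathcal L^{(i)}$. ∎

The rate is optimal. Already for $M=0$, no deterministic first-order method has a smaller dimension-free worst-case rate per gradient call [6].

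Accelerated primal-dual algorithms of this type are studied in [5]. Theorem 6.1 shows that the term $g\circ L$ costs nothing in the rate as long as
$$\frac{\|L\|^2}\nu\le\frac{4\rho^2}{(2-\rho^2)(1+\rho)}\,\beta.$$
This is (5.3) for $\eta=1/(\gamma\|L\|^2)$. The factor in front of $\beta$ tends to $2$ as $\mu/\beta\to0$.

## 7 Parallel Versions and Arbitrary Deterministic Algorithms

We now drop stationarity and linearity. An **$N$-round algorithm** works in $\ell^2(\mathbb N)$ and starts from $0$. In each round, it evaluates $C$ at finitely many points, chosen by any deterministic rule from the answers of the previous rounds. For the inclusion (1.1), each round ends with one call to a resolvent of $M$. After $N$ rounds, the algorithm returns a point $\hat x$.

Let $\varepsilon_N$ be the infimum of the $\varepsilon$ for which some such algorithm guarantees $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$ on all equations $Cx=0$ with $C\in\mathcal C$. Let $\varepsilon_N'$ be the same quantity for all inclusions (1.1).

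We say that $\mathcal C$ is **defined by quadratic inequalities** if it consists of all operators satisfying a given family of conditions
$$q(x_1-x_0,\ldots,x_k-x_0,\ Cx_1-Cx_0,\ldots,Cx_k-Cx_0)\ge0\quad\text{for all }x_0,\ldots,x_k,$$
where each $q$ is a quadratic form. The classes (a)–(d) are of this kind. Gradients are singled out by cyclic monotonicity, and affine maps by the inequalities $\|\sum_j\theta_j(Cx_j-Cx_0)\|^2\le\beta^2\|\sum_j\theta_j(x_j-x_0)\|^2$.

An algorithm for equations is **linear** if its queries and its output are fixed linear combinations of the answers of previous rounds.

**Lemma 7.1.** *Let $\mathcal C$ be admissible and defined by quadratic inequalities. For every $\varepsilon>\varepsilon_N$, some linear $N$-round algorithm guarantees $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$ for all $C\in\mathcal C$.*

*Proof.* Suppose that no linear algorithm achieves a given $\varepsilon>0$. We show that $\varepsilon_N\ge\varepsilon$.

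Let $\mathcal T_0=\{0\}$, and let $\mathcal T_k$ be the set of finite rational linear combinations of the formal expressions $C\zeta$ with $\zeta\in\mathcal T_{k-1}$. These sets are countable and nested. Each expression $\zeta$ has a value $\zeta(C)$ for each $C\in\mathcal C$. Enumerate $\mathcal T_N=\{\zeta_1,\zeta_2,\ldots\}$.

By rescaling and direct sums, the vectors
$$\big(\|\zeta_j(C)-x^\star\|^2-\varepsilon^2\|x^\star\|^2\big)_{j\le m},\qquad C\in\mathcal C,$$
form a convex cone in $\mathbb R^m$. If this cone missed the open positive orthant, separation would give a probability vector $\theta$ with $\sum_j\theta_j\|\zeta_j(C)-x^\star\|^2\le\varepsilon^2\|x^\star\|^2$ for all $C$. By convexity, the linear algorithm with output $\sum_j\theta_j\zeta_j$ would achieve $\varepsilon$.

So there is $C_m\in\mathcal C$, with zero $x_m^\star$, such that $\|\zeta_j(C_m)-x_m^\star\|>\varepsilon\|x^\star_m\|$ for all $j\le m$. We have $x_m^\star\ne0$, since otherwise all expressions would vanish. We rescale so that $\|x_m^\star\|=1$.

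Form the Hilbert ultraproduct of the underlying spaces. Its vectors are represented by bounded sequences, and its inner products are limits along a free ultrafilter. The $C_m$ are uniformly Lipschitz and $\|C_m0\|\le\beta$, so they induce an operator $C$ on this space. It satisfies the same quadratic inequalities, hence belongs to $\mathcal C$. Its zero is $x^\star=(x^\star_m)_m$, of norm one.

Let $\mathcal F_k$ be the closure of $\{\zeta(C):\zeta\in\mathcal T_k\}$. These are nested separable subspaces, and
$$\mathcal F_0=\{0\},\qquad C(\mathcal F_{k-1})\subset\mathcal F_k\quad(1\le k\le N),\qquad\mathrm{dist}(x^\star,\mathcal F_N)\ge\varepsilon.$$
Compressing $C$ to $\mathcal F_{N+1}:=\mathcal F_N+\mathbb Rx^\star$ preserves these properties.

We finish with the resisting-oracle argument of [16]. Given any $N$-round algorithm, we construct an isometry $\iota:\mathcal F_{N+1}\to\ell^2(\mathbb N)$ and answer according to
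$$\tilde C=\iota C\iota^*+\sigma(\mathrm{Id}-\iota\iota^*)\in\mathcal C.$$
Treat the output as a query of round $N+1$. Once the queries of round $k$ are announced, define $\iota$ on $\mathcal F_k\ominus\mathcal F_{k-1}$. Choose its range orthogonal to $\iota\mathcal F_{k-1}$ and to all queries so far, and keep the codimension of $\iota\mathcal F_k$ infinite.

Every query $y$ of round $k$ then satisfies $\iota^*y\in\mathcal F_{k-1}$. For $k\le N$, the answer $\tilde Cy$ depends only on the restriction of $\iota$ to $\mathcal F_k$, so the construction is consistent. The zero of $\tilde C$ is $\iota x^\star$, and $\|\hat x-\iota x^\star\|\ge\|\iota^*\hat x-x^\star\|\ge\varepsilon$. ∎

**Theorem 7.2** (optimal rate per round). *Let $\mathcal C$ be admissible and defined by quadratic inequalities. Then*
$$\lim_{N\to\infty}(\varepsilon_N')^{1/N}=\lim_{N\to\infty}\varepsilon_N^{1/N}=\inf_{N\ge1}\varepsilon_N^{1/N}=:\rho_\star<1.$$
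*Moreover, every rate $\rho\in(\rho_\star,1)$ is achieved on (1.1) by an algorithm of the form (3.1), with constant coefficients and some finite $p$.*

*Proof.* The map $\mathrm{Id}-(\mu/\beta^2)C$ is a contraction, uniformly in $C$, so $\rho_\star<1$. Let $\rho\in(\rho_\star,1)$. By Lemma 7.1, there are $N$ and a linear $N$-round algorithm with error factor $\varepsilon<\rho^N$. By translation, this algorithm can be started from any base point.

We make it stationary by running $N$ staggered copies. The state consists of $N$ registers. Register $k$ holds a base point and the answers of the first $k-1$ rounds. At each iteration, register $k$ makes the queries of round $k$ and passes its contents, with the new answers, to register $k+1$. Register $N$ instead forms its output, which becomes the base point in register $1$.

This is an algorithm of the form (2.1), where $e$ equals $1$ on base points and $0$ on stored answers. Each copy reaches register $1$ within $N$ iterations. From then on, its error is multiplied by at most $\varepsilon$ every $N$ iterations, and its stored answers are bounded by a constant times that error. The rate is thus at most $\varepsilon^{1/N}<\rho$, and Theorem 3.1 applies.

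Use one round to compute $C0$. Initialize (3.1) by the formulas for $s^\star,u^\star,a^\star$, with $(x^\star,a^\star)$ replaced by $(0,-C0)$. Since $\|a^\star+C0\|\le\beta\|x^\star\|$, the initial error $R_0$ is at most a constant times $\|x^\star\|$. Hence $\varepsilon_m'=O(\rho^m)$. On the other hand, the case $M=0$ gives $\varepsilon_m'\ge\varepsilon_m\ge\rho_\star^m$. Letting $\rho$ decrease to $\rho_\star$ completes the proof. ∎

## 8 Conclusion

For admissible classes of strongly monotone operators, the linear rate of any stationary algorithm for $Cx=0$ carries over to $0\in Mx+Cx$. The cost is one resolvent call per iteration and some additional memory. To find the best linear rate of stationary forward-backward algorithms on such a class, it is therefore enough to study the equation.

Several questions remain open. We do not know whether constant coefficients and finite memory always attain $\rho_0$ exactly, as they do in Section 6. We have no general bounds on $\ell$ and $K$. Finally, the staggered copies of Section 7 preserve the number of rounds but multiply the number of calls. Whether nonstationary algorithms can always be transferred at the same rate per call is not settled here.

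## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

[3] J. Bok and J. M. Altschuler, Optimized methods for composite optimization: a reduction perspective, preprint, 2025.

[4] L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi, Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists, *SIAM Review* 65 (2023).

[5] L. Condat, A. Sadiev and P. Richtárik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245, 2026.

[6] Y. Drori and A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity* 68 (2022).

[7] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014).

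[8] B. Hu, M. J. Lacerda and P. Seiler, Robustness analysis of uncertain discrete-time systems with dissipation inequalities and integral quadratic constraints, *Int. J. Robust Nonlinear Control* 27 (2017).

[9] U. Jang, S. Das Gupta and E. K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, preprint, 2023.

[10] A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, preprint, 2022.

[11] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[12] M. Li, I. Lestas and M. Nagahara, First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts, arXiv:2503.13965, 2025.

[13] I. Loris and C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, *Inverse Problems* 27 (2011).

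[14] Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020).

[15] A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control* 42 (1997).

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17 (1992).

[18] P. Seiler, Stability analysis with dissipation inequalities and integral quadratic constraints, *IEEE Trans. Automat. Control* 60 (2015).

[19] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017).

[20] A. R. Teel and N. Kapoor, The $L_2$ anti-windup problem: its definition and solution, in *Proc. European Control Conference*, 1997.

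[21] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929, 2026.

[22] B. Van Scoy, R. A. Freeman and K. M. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, *IEEE Control Syst. Lett.* 2 (2018).
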